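\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathsf P}
\newcommand{\Suc}{\mathsf S}
\newcommand{\bk}{\mathbf k}
\newcommand{\bj}{\mathbf j}
\newcommand{\bX}{\mathbf X}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\aC}{\alpha_{\rm COMP}}
\newcommand{\aS}{\alpha_{\rm STAT}}
\newcommand{\Gb}{G_{\rm bip}}

\title{Exact Online Thresholds and Success Exponents\\ for Large Balanced Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
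We consider online algorithms that search the random bipartite graph $\Gb(n,p)$ for a large independent set with a fraction $\gamma\le 1/2$ of its vertices on one side. For constant $p$ and $b=1/(1-p)$, Dhawan, K{\i}z{\i}lda\u{g} and Maitra showed that the largest size attainable with high probability is $(1+o(1))\log_b n/\gamma$.

For constant $p$ we determine this size up to an additive constant, and for $\gamma<1/2$ more precisely still. In that case we also let the algorithm query pairs ahead of time, provided that at most $c\log_b^2n$ of these pairs end up inside its output, where $0\le c<c_0=(1-2\gamma)/\gamma$. The best algorithm then places
\[
\bigl\lfloor \log_b n-\log_b\log_b n-\log_b(c_0-c)+o(1)\bigr\rfloor
\]
vertices on the smaller side. The constant $c_0$ is optimal, since any larger budget gains a constant factor.

For sizes that exceed the threshold by a constant factor, we find the exact exponent of the best success probability, for every budget $c\ge0$. This result holds whenever $np\to\infty$ and $\log_b(np)\to\infty$, and it extends to $r$-partite $r$-uniform hypergraphs. Our matching algorithms choose the order in which vertices arrive, and they use exhaustive search when $c>0$.
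\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks exactly how large a balanced independent set an online algorithm can find in a random bipartite graph, and how likely it is to find a larger one.

The question descends from a problem of Karp~\cite{Karp}. With high probability (whp), the independence number of $G(n,\frac12)$ is about $2\log_2n$, while the greedy algorithm stops near $\log_2n$~\cite{GM}. No polynomial-time algorithm is known to improve on greedy by a constant factor. Greedy is \emph{online}: it meets the vertices one at a time and accepts or rejects each on the spot. Gamarnik, K{\i}z{\i}lda\u{g} and Warnke~\cite{GKW} proved that no online algorithm gains a constant factor over it, even with a little look-ahead.

\subsection{Random Bipartite Graphs}

The graph $\Gb(n,p)$ has two sides $L,R$ of size $n$, and each pair in $L\times R$ is an edge independently with probability $p$. Either side is an independent set, so the problem is interesting only under a balance constraint. Following Perkins and Wang~\cite{PW}, for $0<\gamma\le\frac12$ we call a set $I$ \emph{$\gamma$-balanced} if one of $|I\cap L|$, $|I\cap R|$ differs from $\gamma|I|$ by less than $1$.

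Let $p$ be constant and $b=1/(1-p)$. Dhawan, K{\i}z{\i}lda\u{g} and Maitra~\cite{DKM} proved that the largest $\gamma$-balanced independent set has size about $\log_bn/(\gamma(1-\gamma))$. Their main theorem places the online threshold at $\log_bn/\gamma$. For fixed $\epsilon>0$, some online algorithm reaches $(1-\epsilon)$ times this value whp, and every online algorithm reaches $(1+\epsilon)$ times it with probability at most $\exp(-\Omega(\epsilon^2\log_b^2n))$. With Dinh and \c{S}ahin, they extended the threshold to dense multipartite hypergraphs~\cite{DDKMS}.

The paper~\cite{DKM} also considers \emph{future queries}. Here the algorithm may inspect any pair ahead of time, and its \emph{charge} is the number of such pairs inside its output. It is shown there that a charge of $c\log_b^2n$, for a suitable $c=c(\gamma,\epsilon)$, suffices to pass the threshold. The hardness theorems of~\cite{DKM,DDKMS} do not cover future queries.

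\subsection{Summary of Main Results}

Put $c_0=(1-2\gamma)/\gamma$. Our first theorem removes the error of $\epsilon\log n$ from the threshold of~\cite{DKM}, and does so for a larger class of algorithms.

\begin{theorem}[Informal, see Theorem~\ref{thm:exact}]
Let $p$ be constant, $\gamma<\frac12$ and $0\le c<c_0$. The largest $\gamma$-balanced independent set that an online algorithm with charge at most $c\log_b^2n$ can find whp has
\[
\bigl\lfloor \log_b n-\log_b\log_b n-\log_b(c_0-c)+o(1)\bigr\rfloor
\]
vertices on its smaller side. For $\gamma=\frac12$ and no future queries, the threshold for the total size is $2\log_bn+O(1)$.
\end{theorem}

Thus the unbalanced problem has a $\log\log n$ correction that the balanced problem lacks. Moreover, for $c<c_0$ a charge of $c\log_b^2n$ buys only boundedly many vertices. For $c>c_0$ it buys $\Omega(\log n)$ of them (Remark~\ref{rem:c0}). We also obtain a window of bounded width for dense multipartite hypergraphs.

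Our second theorem identifies the success probability above the threshold. Set
\begin{equation}\label{eq:Drho}
D=\epsilon(c_0+\epsilon+\epsilon c_0),\qquad
\rho=\begin{cases}c/4,&c\le4\epsilon,\\ \sqrt{\epsilon c}-\epsilon,&c\ge4\epsilon.\end{cases}
\end{equation}

\begin{theorem}[Informal, see Theorem~\ref{thm:exp} and Remark~\ref{rem:r2}]
Fix $\gamma\le\frac12$, $\epsilon>0$ and $c\ge0$. Suppose that $np\to\infty$ and $\ell=\log_b(np)\to\infty$. Among online algorithms with charge at most $c\ell^2$, the best probability of finding a $\gamma$-balanced independent set of size $(1+\epsilon)\ell/\gamma$ is
\[
(np)^{-(J+o(1))\ell},\qquad J=D-\min\{1,D,\rho^2\}.
\]
An explicit formula of the same kind holds for $r$-partite $r$-uniform hypergraphs.
\end{theorem}

Without future queries the exponent is $D$. For $\gamma<\frac12$ and small $\epsilon$ this has order $\epsilon$, whereas the bound stated in~\cite{DKM} has order $\epsilon^2$. When $D<1$, the least budget that gives success whp is
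\begin{equation}\label{eq:cstar2}
c^*=\bigl(\sqrt\epsilon+\sqrt{c_0+\epsilon+\epsilon c_0}\bigr)^2,
\end{equation}
in the sense that every larger $c$ suffices and no smaller one does. The authors of~\cite{DKM} observed that their algorithm's budget does not vanish with $\epsilon$ when $\gamma<\frac12$. By~\eqref{eq:cstar2}, this is true of every algorithm that succeeds whp.

Our algorithms choose the arrival order, as the model permits. The $(1-\epsilon)$ guarantee of~\cite{DKM} holds for every order, and we make no such claim for the finer guarantees proved here.

\subsection{Proof Overview}

\paragraph{Achievability result}
Let $\phi(s)$ be the normalized logarithm of the expected number of independent sets with $s\ell$ vertices, spread over the parts as evenly as the target allows. This function first rises and then falls. Greedy steps succeed while $\phi$ rises, and on the way down they succeed with a probability given by the drop in $\phi$. A budget $c$ lets an exhaustive search skip a horizontal chord of length $c$ under the peak. The exponent is the height of this chord above the final value of $\phi$.

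\paragraph{Impossibility result}
We stop the algorithm at the left end of the chord and continue it on many conditionally independent copies of the input. Future queries allow the outputs to overlap in any pattern, so we compare each output with the union of the earlier ones. A small overlap leaves an extension that is unlikely to exist. A large overlap contains more pairs than the budget could have checked in advance. The two cases give the same exponent.

\paragraph{Exact threshold}
The preceding count loses a factor $\exp(O(\ell\log\ell))$, which is too much for the bipartite threshold. We use a different argument there. Say the smaller side of the output is to lie in $L$. Once slightly more than $\ell$ vertices of $R$ are accepted, that side is confined to a known list of $O(\ell)$ vertices. Each further vertex of $R$ either costs about $\ell$ queries or removes many vertices from the list, until the list nearly determines the smaller side. From then on, vertices that are not paid for are no more plentiful than they would be without look-ahead.

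\subsection{Open Problems}

\paragraph{The Critical Budget} For $\gamma<\frac12$, we do not know the second-order term of the threshold at $c=c_0$.

\paragraph{Sparse Graphs} Theorem~\ref{thm:exact} assumes that $p$ is constant. What is the width of the window when $p\to0$?

\paragraph{Efficient Algorithms} Our impossibility results concern online algorithms only. The conjecture of~\cite{DKM} on general polynomial-time algorithms remains open.

\section{Online Algorithms and OGP: Prior Work}

Gamarnik and Sudan~\cite{GS} introduced the Overlap Gap Property (OGP) as an obstruction to local algorithms for independent sets. Versions involving many solutions led to sharp bounds for local algorithms~\cite{RV} and low-degree polynomials~\cite{Wein}. Perkins and Wang~\cite{PW} carried these over to balanced independent sets in sparse bipartite graphs.

\paragraph{OGP for Online Algorithms}
Overlap arguments were applied to online discrepancy minimization in~\cite{GKPX}. The work closest to ours, besides~\cite{DKM,DDKMS}, is~\cite{GKW}, which introduced the future-query model for $G(n,p)$. It shows, for $\epsilon<1$, that a budget of $\epsilon^2/8$ cannot beat greedy by a factor $1+\epsilon$, while a budget of $3\epsilon$ can when $p$ is constant. Common induced subgraphs are treated in~\cite{GRS}. For induced matchings, \cite{DKMMW} observed that in the absence of future queries a first-moment bound at a stopping time can replace the OGP. The results of~\cite{GKW,DKM,DDKMS,GRS,DKMMW} locate thresholds to first order and give the exponent of the success probability at best up to a constant factor.

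\paragraph{Ideas We Borrow}
Resampling after a stopping time and applying Jensen's inequality comes from~\cite{GKW,DKM}. Comparing each solution with the union of its predecessors is due to Wein~\cite{Wein}. A greedy phase followed by exhaustive search is used in~\cite{FGNRT,GKW,DKM}, and for $\gamma=\frac12$ the algorithm of~\cite{DKM} already works for every $c>4\epsilon=c^*$. Boosting a weak second-moment bound by concentration goes back to Frieze~\cite{Frieze}. Conditional probabilities serve as weights in query lower bounds such as~\cite{ABHM}, and our Lemma~\ref{lem:weights} is in that spirit. Inequality~\eqref{eq:last} is a first-moment bound of the kind used in~\cite{DKMMW}.

\section{Main Results}

\subsection{Algorithmic Setting}

Fix $r\ge2$ and disjoint sets $V_1,\dots,V_r$ of size $n$. A \emph{tuple} is an element of $V_1\times\dots\times V_r$. In the random hypergraph $G$, each tuple is an edge independently with probability $p$. For $r=2$ this is $\Gb(n,p)$, with $L=V_1$ and $R=V_2$. For a vertex set $I$, let $E(I)$ be the set of all tuples inside $I$, whether or not they are edges. The set $I$ is independent if no member of $E(I)$ is an edge. Its \emph{profile} is $(|I\cap V_i|)_{i\le r}$.

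Fix $\bg=(\gamma_1,\dots,\gamma_r)$ with $0<\gamma_1\le\dots\le\gamma_r$ and $\sum_i\gamma_i=1$. We call $I$ \emph{$\bg$-balanced} if, after some permutation of the parts, $\bigl||I\cap V_i|-\gamma_i|I|\bigr|<1$ for all $i$. For $r=2$ we write $\gamma=\gamma_1$.

\begin{definition}[cf.~\cite{GKW,DKM}]
An \emph{online algorithm}, which may be randomized, does the following in each of $rn$ rounds. All its choices depend only on what it has seen so far.
\begin{enumerate}[nosep]
\item It exposes a new vertex of its choice, and sees the status of all tuples of exposed vertices.
\item It may ask for the status of any further tuples. These are its \emph{future queries}.
\item It irrevocably accepts or rejects the new vertex.
\end{enumerate}
The output is the set $I$ of accepted vertices. The \emph{charge} is the number of future queries in $E(I)$.
\end{definition}

\begin{definition}
$\PP(K,Q)$ is the maximum, over online algorithms, of the probability that the output is a $\bg$-balanced independent set of size at least $K$ with charge at most $Q$.
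\end{definition}

Running time is unrestricted. The algorithms we construct respect the budget on every input, and they make no future queries when $Q=0$. We use the parameters
\[
q=1-p,\qquad b=1/q,\qquad d=np^{1/(r-1)},\qquad \ell=(\log_bd)^{1/(r-1)},
\]
\[
a=(\gamma_1\cdots\gamma_{r-1})^{-1/(r-1)},\qquad \aC=a\ell,\qquad \aS=\gamma_r^{-1/(r-1)}\aC,\qquad c_0=(\gamma_r-\gamma_{r-1})a .
\]
For constant $p$, the values $\aC$ and $\aS$ are within $O(1)$ of the online and statistical thresholds defined in~\cite{DKM,DDKMS}. We always assume that $d\to\infty$ and $\ell\to\infty$. Implicit constants may depend on all fixed parameters, but never on the algorithm.

Note that $b^{\ell^{r-1}}=d$. For large $n$,
\begin{equation}\label{eq:scale}
d/\log_2d\le n/\ell\le2d .
\end{equation}
For $p\le\frac12$ this follows from $p\le\ln b\le2p$. For $p>\frac12$ it follows from $d\le n\le2d$ and $1\le\ell\le\log_2d$. Hence, for $u=O(\ell)$,
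\begin{equation}\label{eq:binom}
\binom{rn}{u}\le\Bigl(\frac{rn}{\ell}\Bigr)^u\frac{\ell^u}{u!}\le d^ue^{O(\ell)} .
\end{equation}

It is convenient to prescribe the profile. Let $\Suc(\bk,Q)$ be the best probability of returning an independent set of profile $\bk$ with charge at most $Q$. Any algorithm can be \emph{capped} at $\bk$: simulate it, but decline every acceptance in $V_i$ after the first $k_i$. Capping preserves independence and does not raise the charge. Therefore $\Suc$ is nonincreasing in $\bk$, and
\begin{equation}\label{eq:sandwich}
\Suc(\lceil K\bg\rceil,Q)\le\PP(K,Q)\le r!\,\Suc(\lfloor K\bg\rfloor,Q),
\end{equation}
with rounding in each coordinate. For the left inequality, round each $\gamma_iK$ up or down so that the total is $K$. In upper bounds on $\Suc$ we assume that the algorithm is capped and, by averaging over its randomness, deterministic.

A \emph{history} is the record of a procedure that inspects tuples one at a time, where each choice and the decision to stop are determined by the earlier answers. Given a history, the uninspected tuples are still edges independently with probability $p$.

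\subsection{The Exact Threshold}

\begin{theorem}\label{thm:exact}
Let $p\in(0,1)$ and $c\ge0$ be constants, let $Q=(1+o(1))c\ell^r$, and let $K=K(n)\ge2$ be an integer.
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item\label{T1} Let $r=2$, $\gamma<\frac12$ and $c<c_0$. Put
\[
\kappa=\log_bn-\log_b\log_bn-\log_b(c_0-c).
\]
For every fixed $\eta>0$, we have $\PP(K,Q)\to1$ if $\lfloor\gamma K\rfloor\le\kappa-\eta$, and $\PP(K,Q)\to0$ if $\lfloor\gamma K\rfloor\ge\kappa+\eta$.
\item\label{T2} Let $r=2$ and $\gamma=\frac12$. Then
$1-2b^{\lceil K/2\rceil}/(pn)\le\PP(K,0)\le2nq^{\lfloor K/2\rfloor}$.
\item\label{T3} Let $r\ge3$, and suppose that $c=0$ or $c<c_0$. Then $\PP(K,Q)\to1$ if $K\le\aC-2/\gamma_1$, and $\PP(K,Q)\to0$ if $K\ge\aC+2/\gamma_1$.
\end{enumerate}
\end{theorem}

Along any sequence of $n$ for which $\kappa$ stays bounded away from the integers, \ref{T1} determines the threshold to the last vertex. The size $K^*=\lceil(\lfloor\kappa\rfloor+1)/\gamma\rceil-1$ is then attainable whp, and $K^*+1$ only with probability $o(1)$.

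\subsection{The Success Exponent}

For a vector $\bX$, write $|\bX|=\sum_iX_i$ and $\bX\wedge t=(\min\{X_i,t\})_{i\le r}$. For $0<X_1\le\dots\le X_r$ and $0\le s\le|\bX|$, define
\[
\Pi_{\bX}(s)=\max\Bigl\{y_1\cdots y_r:\ y_i\in[0,X_i],\ \textstyle\sum_iy_i=s\Bigr\}.
\]

\begin{lemma}\label{lem:water}
Let $0\le t\le X_r$, $\mathbf x=\bX\wedge t$ and $s=|\mathbf x|$. Then $\Pi_\bX(s)=x_1\cdots x_r$ and $\Pi_\bX'(s)=x_1\cdots x_{r-1}$. In particular, $\Pi_\bX$ is convex.
\end{lemma}

\begin{proof}
Let $t>0$, and let $\mathbf y$ be feasible with positive coordinates. If $x_i<t$, then $y_i\le X_i=x_i$. So
\[
\sum_i\ln\frac{y_i}{x_i}\le\sum_i\frac{y_i-x_i}{x_i}\le\sum_i\frac{y_i-x_i}{t}=0 .
\]
On a range of $t$ where exactly $u$ coordinates equal $t$, the product has the form $Ct^u$ and $ds/dt=u$. Its derivative in $s$ is therefore $Ct^{u-1}=x_1\cdots x_{r-1}$. This is continuous and nondecreasing on the whole range.
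\end{proof}

Given $\epsilon>0$, put
\[
\sigma=(1+\epsilon)a,\qquad \bX=\sigma\bg,\qquad \phi(s)=s-\Pi_\bX(s)\quad(0\le s\le\sigma).
\]
By Lemma~\ref{lem:water}, $\phi'$ decreases strictly from $1$ to $1-(1+\epsilon)^{r-1}<0$ on $[0,\sigma-(X_r-X_{r-1})]$, and is constant afterwards. So $\phi$ rises strictly from $\phi(0)=0$ to a unique maximum at some $s_*$. It then falls strictly to
\[
\phi(\sigma)=\sigma\bigl(1-\gamma_r(1+\epsilon)^{r-1}\bigr).
\]
Let $\mu(c)$ be the least $\mu\ge\max\{0,\phi(\sigma)\}$ for which the interval $\{s:\phi(s)>\mu\}$ has length at most $c$. Let $s_-\le s_*\le s_+$ be the solutions of $\phi(s)=\mu(c)$. Then $s_+-s_-\le c$, with equality if $\mu(c)>\max\{0,\phi(\sigma)\}$.

\begin{theorem}\label{thm:exp}
Fix $r\ge2$, $\bg$, $\epsilon>0$ and $c\ge0$. Let $p=p(n)$ satisfy $d\to\infty$ and $\ell\to\infty$. Let $K=(1+\epsilon+o(1))\aC$ and $Q=(1+o(1))c\ell^r$.
\begin{enumerate}[label=\textup{(E\arabic*)}]
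\item\label{E1} We have $\PP(K,Q)=d^{-(J+o(1))\ell}$, where $J=\mu(c)-\phi(\sigma)$.
\item\label{E2} Suppose that $\phi(\sigma)>0$, that is, $(1+\epsilon)\aC<\aS$. Let $c^*$ be the length of $\{s:\phi(s)>\phi(\sigma)\}$. Then $J>0$ if $c<c^*$, and $\PP(K,Q)\to1$ if $c>c^*$.
\end{enumerate}
\end{theorem}

For rational $\bg$, the paper~\cite{DDKMS} requires the proportions to be exact. Theorem~\ref{thm:exp} also holds under that definition, as one sees by rounding $K$ up until $K\bg$ is integral. Below the statistical threshold, \ref{E2} therefore gives the optimal constant in the future-query bound of~\cite[Conjecture~1.11(2)]{DDKMS}.

\begin{remark}\label{rem:r2}
For $r=2$ we have $\phi=1-(x_1-1)(x_2-1)$, where $\mathbf x=\bX\wedge t$ and $\bX=(1+\epsilon)(1,1+c_0)$. Thus $\phi(s_*)=1$ and $\phi(\sigma)=1-D$, with $D$ as in~\eqref{eq:Drho}. Let $0\le y\le\min\{1,\sqrt D\}$. The level $1-y^2$ is first met at $s=2-2y$. It is met again at $2+2y$ if $y\le\epsilon$, and at $2+\epsilon+y^2/\epsilon$ if $y\ge\epsilon$. The chord has length $4y$ or $(\epsilon+y)^2/\epsilon$, respectively. Solving for $y$ gives $J=D-\min\{1,D,\rho^2\}$, and taking $y=\sqrt D$ gives~\eqref{eq:cstar2}.
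\end{remark}

\begin{remark}\label{rem:c0}
The constant $c_0$ in Theorem~\ref{thm:exact} cannot be increased. At $\epsilon=0$, the function $\phi$ is strictly increasing on $[0,a-c_0]$ and constant on $[a-c_0,a]$. Let $c_0<c\le a$. By continuity, $\phi(\sigma)>\max\{0,\phi(\sigma-c)\}$ for all small $\epsilon>0$. Then $c>c^*$, and by~\ref{E2} the size $(1+\epsilon)\aC$ is attainable whp.
\end{remark}

\section{Achievability Result: Proof of the Lower Bounds in Theorem~\ref{thm:exp}}\label{sec:ach}

The algorithm takes a nondecreasing target $\bk$ with all $k_i=\Theta(\ell)$, and integers $0\le t<t'\le k_r$. Put
\[
\bj=\bk\wedge t,\qquad \bj'=\bk\wedge t',\qquad h=|\bj'|-|\bj|,\qquad \Delta=\prod_ij'_i-\prod_ij_i,\qquad n_0=\lfloor n/\ln d\rfloor .
\]
By~\eqref{eq:scale}, $n_0=\ell d^{1-o(1)}$. A vertex is \emph{fresh} if it is unexposed and lies in no queried tuple. It is \emph{compatible} if accepting it keeps the accepted set independent.

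\begin{description}
\item[Stage One.] For each $i<r$, expose and accept $j_i$ vertices of $V_i$. Then expose $n_0$ vertices of $V_r$ and accept the first $j_r$ compatible ones. Call the accepted set $S$.
\item[Stage Two.] Let $W$ consist of $n_0$ fresh vertices from each part. Query $E(S\cup W)\setminus E(S)$. Among sets $Y\subseteq W$ of profile at most $\bj'-\bj$ with $S\cup Y$ independent, find a largest one. Expose and accept its vertices.
\item[Stage Three.] Repeat the following until the profile is $\bk$. Among the parts still below target, choose one with the fewest accepted vertices. Expose $\lfloor n/(2|\bk|)\rfloor$ fresh vertices of it, and accept the first compatible one.
\end{description}

The queries of Stage Two are issued in the last round of Stage One, whose decision does not depend on them. If Stage One misses profile $\bj$, Stage Two misses profile $\bj'$, or a step of Stage Three fails, then all remaining vertices are rejected. The same happens once the target is reached. The charge never exceeds $\Delta$. The first two stages touch $o(n)$ vertices, so Stage Three has enough fresh ones.

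\begin{lemma}\label{lem:jump}
Suppose that, for some fixed $\beta\in(0,1)$,
\begin{equation}\label{eq:slack}
j_1\cdots j_{r-1}\le(1-\beta)\ell^{r-1}\qquad\text{and}\qquad\Delta\le(1-\beta)h\ell^{r-1}.
\end{equation}
Then the first two stages reach profile $\bj'$ with probability at least $(1-o(1))\exp(-\ell d^{-\beta/2})$. For each fixed $\zeta>0$, whp they fall short of $\bj'$ by at most $\zeta\ell$ vertices.
\end{lemma}

\begin{lemma}\label{lem:luck}
Let $\bk=(\bX+o(1))\ell$. Suppose that Stage Three starts from profile $\bj'$ with $|\bj'|=(s'+o(1))\ell$, or from the empty set, in which case put $s'=0$. Conditionally on the past, it reaches $\bk$ with probability at least
\[
d^{-(\phi(\max\{s',s_*\})-\phi(\sigma)+o(1))\ell}.
\]
\end{lemma}

We first deduce the lower bounds from these two lemmas.

\begin{proof}[Proof of the lower bound in~\ref{E1}, and of~\ref{E2}]
Take $\bk=\lceil K\bg\rceil$ and use~\eqref{eq:sandwich}. If $c=0$, run Stage Three alone. Since $\mu(0)=\phi(s_*)$, Lemma~\ref{lem:luck} gives the bound.

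Let $c>0$, and suppose that $0\le s<s'\le\sigma$ satisfy
\begin{equation}\label{eq:chord}
\phi'(s)>0,\qquad\phi(s')>\phi(s),\qquad s'-s<c .
\end{equation}
Choose $t,t'$ with $|\bj|=(s+o(1))\ell$ and $|\bj'|=(s'+o(1))\ell$. By Lemma~\ref{lem:water},
\[
j_1\cdots j_{r-1}=(1-\phi'(s)+o(1))\ell^{r-1},\qquad \Delta=\bigl(s'-s-\phi(s')+\phi(s)+o(1)\bigr)\ell^r .
\]
Hence~\eqref{eq:slack} holds, and $\Delta\le Q$ for large $n$.

For~\ref{E1}, note that $s_-<s_*<s_+$ because $c>0$. Conditions~\eqref{eq:chord} hold for $s=s_-$ and any $s'\in(s_*,s_+)$. The two lemmas give success probability at least $d^{-(\phi(s')-\phi(\sigma)+o(1))\ell}$. Now let $s'\uparrow s_+$.

For~\ref{E2}, the claim for $c<c^*$ is immediate from the definition of $\mu(c)$. If $c>c^*$, then~\eqref{eq:chord} holds with $s'=\sigma$ and $s$ slightly below $\sigma-c^*>0$. The inequalities are strict, so they persist when $\epsilon$ is replaced by a slightly larger $\epsilon'$, with $\sigma$, $s'=\sigma$ and $\phi$ changed accordingly. Run the first two stages for $\epsilon'$. By Lemma~\ref{lem:jump} with small $\zeta$, whp the resulting profile is at least $\lceil K\bg\rceil$. Capping finishes the proof.
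\end{proof}

\subsection{Stages One and Two: Proof of Lemma~\ref{lem:jump}}

The number of compatible vertices of $V_r$ in Stage One is binomial, with mean at least $n_0d^{-(1-\beta)}=\ell d^{\beta-o(1)}$. So Stage One succeeds whp, and we condition on its outcome.

Let $N$ count the sets $Y\subseteq W$ of profile exactly $\bj'-\bj$ with $S\cup Y$ independent. Take two sets $Y,Y'$ of this profile with $|Y\cap Y'|=u$. By Lemma~\ref{lem:water} and convexity, the number of tuples outside $E(S)$ shared by $S\cup Y$ and $S\cup Y'$ is at most
\[
\Pi_\bk(|\bj|+u)-\Pi_\bk(|\bj|)\le u\Delta/h\le(1-\beta)u\ell^{r-1}.
\]
Fix $Y$ and choose $Y'$ uniformly at random. Each $T\subseteq Y$ lies in $Y'$ with probability at most $(h/n_0)^{|T|}$. Therefore
\[
\frac{\E N^2}{(\E N)^2}\le\E\,d^{(1-\beta)|Y\cap Y'|}\le\sum_{T\subseteq Y}\Bigl(\frac{d^{1-\beta}h}{n_0}\Bigr)^{|T|}
=\Bigl(1+\frac{d^{1-\beta}h}{n_0}\Bigr)^{h}\le\exp(\ell d^{-\beta/2}).
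\]
The first claim follows from $\Prob[N>0]\ge(\E N)^2/\E N^2$.

For the second claim we use Talagrand's inequality~\cite[Theorem~7.7.1]{AS}. Let $Z$ be an integer-valued function of independent coordinates that changes by at most $1$ when one coordinate changes. Suppose that $Z\ge u$ can always be certified by $u$ coordinates. Then $\Prob[Z\le h-y]\,\Prob[Z\ge h]\le\exp(-y^2/(4h))$ for all $y>0$.

Let $Z$ be the size of the set found in Stage Two. Order $W$, and let the coordinate of $v\in W$ record the queried tuples whose last vertex in $W$ is $v$. Changing this coordinate affects only tuples through $v$, so it changes $Z$ by at most $1$. A feasible set is certified by the coordinates of its own vertices. Since $\Prob[Z\ge h]\ge e^{-o(\ell)}$, we get $\Prob[Z\le h-\zeta\ell]\le e^{-\Omega(\ell)}$. \qed

\subsection{Stage Three: Proof of Lemma~\ref{lem:luck}}

Throughout Stage Three, the profile is within $1$ of some $\bk\wedge t''$ in each coordinate. The coordinate being increased is within $1$ of the largest. Suppose that $u$ vertices have been accepted, and put $s=\min\{u/\ell,\sigma\}$. By Lemma~\ref{lem:water}, a fresh candidate forms $(1-\phi'(s)+o(1))\ell^{r-1}$ tuples with them, uniformly in $u$. So the $d^{1-o(1)}$ candidates are compatible independently, each with probability $d^{\phi'(s)-1+o(1)}$.

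Since $1-(1-x)^m\ge\frac12\min\{1,mx\}$, the step succeeds with probability at least $d^{\min\{0,\phi'(s)\}-o(1)}$. Multiplying over the $O(\ell)$ steps gives a Riemann sum in the exponent, with limit
\[
\int_{s'}^\sigma\min\{0,\phi'(s)\}\,ds=\phi(\sigma)-\phi(\max\{s',s_*\}).
\]
This proves the lemma. \qed

\section{Impossibility Result: Proof of the Upper Bound in Theorem~\ref{thm:exp}}

The upper bound comes from the following estimate, which is also precise enough for~\ref{T3}.

\begin{proposition}\label{prop:copies}
Let $\bk$ be nondecreasing with all $k_i=\Theta(\ell)$. Put $k=|\bk|$ and $F(u)=u\ell^{r-1}-\Pi_\bk(u)$. For an integer $0\le j\le k$, let
\[
M_j=\min\bigl\{F(u):\ j\le u\le k,\ (u-j)\ell^{r-1}\le Q\bigr\}.
\]
Then $\Suc(\bk,Q)\le(\ln d)^{O(\ell)}\,b^{F(k)-M_j}$.
\end{proposition}

\begin{proof}[Proof of the upper bound in~\ref{E1}]
Take $\bk=\lfloor K\bg\rfloor$ and use~\eqref{eq:sandwich}. By Lemma~\ref{lem:water}, $F(u)=(\phi(\min\{u/\ell,\sigma\})+o(1))\ell^r$ uniformly in $u$. Recall that $b^{\ell^r}=d^\ell$.

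If $\mu(c)=\phi(\sigma)$, there is nothing to prove. If $\mu(c)=0$, use the first moment: by~\eqref{eq:binom}, the expected number of independent sets of profile $\bk$ is at most $e^{O(\ell)}b^{F(k)}=d^{(\phi(\sigma)+o(1))\ell}$.

Otherwise $s_+=s_-+c$, and $\phi\ge\mu(c)$ on $[s_-,s_+]$. For $j=\lfloor s_-\ell\rfloor$ we thus have $M_j\ge(\mu(c)-o(1))\ell^r$. Proposition~\ref{prop:copies} gives the claim.
\end{proof}

We now prove the proposition. Fix a deterministic algorithm capped at $\bk$, let $P$ be its success probability, and write $\Pi=\Pi_\bk$.

\subsection{Correlated Copies}

Stop the algorithm as soon as it has accepted $j$ vertices, or at the end if this never happens. Let $\cH$ be the history, and let $\cR$ be the set of tuples revealed so far. Put $m=\lceil\ln d\rceil$. Let $G_1,\dots,G_m$ be independent samples from the law of $G$ given $\cH$. The algorithm behaves identically on all of them until it is stopped. By Jensen's inequality, it succeeds on all of them with probability
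\[
\E\bigl[\Prob[\text{success}\mid\cH]^m\bigr]\ge P^m .
\]

Suppose that this happens. Let $I_0$ be the set accepted at the stopping time, and let $I_i$ be the output on $G_i$. The sequence $\mathbf I=(I_0,\dots,I_m)$ is \emph{admissible}, meaning that $|I_0|=j$ and each $I_i$ with $i\ge1$ contains $I_0$ and has profile $\bk$.

Consider a tuple in $E(I_i)\cap\cR$. If all its vertices were exposed by the stopping time, then it lies in $E(I_0)$, because decisions are irrevocable. Otherwise it was a future query, and it counts toward the charge on $G_i$. So the following event occurs:
\[
\mathcal E_{\mathbf I}=\bigl\{\text{for all }1\le i\le m:\ I_i\text{ is independent in }G_i\text{ and }|E(I_i)\cap\cR|\le\Pi(j)+Q\bigr\}.
\]
It follows that
\begin{equation}\label{eq:union}
P^m\le\sum_{\mathbf I\text{ admissible}}\Prob[\mathcal E_{\mathbf I}].
\end{equation}

\subsection{Counting Sequences: Proof of Proposition~\ref{prop:copies}}

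Fix an admissible sequence $\mathbf I$. Put $T_i=I_i\cap(I_0\cup\dots\cup I_{i-1})$, so that $j\le|T_i|\le k$. Let $U=\bigcup_{i\ge1}E(I_i)$, and define
\[
\nu(u)=\Pi(k)-\min\{\Pi(u),\Pi(j)+Q\}.
\]
The sets $E(I_i)\setminus E(T_i)$ are pairwise disjoint. So, whenever $\cR$ satisfies the bounds in $\mathcal E_{\mathbf I}$,
\begin{equation}\label{eq:tests}
|U\cap\cR|+\sum_{i=1}^m|E(I_i)\setminus\cR|\ \ge\ \sum_{i=1}^m\bigl(|E(I_i)|-|E(T_i)\cap\cR|\bigr)\ \ge\ \sum_{i=1}^m\nu(|T_i|).
\end{equation}
Let $\chi$ be the indicator that $U\cap\cR$ contains no edge. Given $\cH$, the probability that every $I_i$ is independent in $G_i$ equals $\chi\,q^{\sum_i|E(I_i)\setminus\cR|}$. Also $\chi\,q^{|U\setminus\cR|}$ is the conditional probability that $U$ contains no edge of $G$. Its mean is $q^{|U|}$, so $\E[\chi\,b^{|U\cap\cR|}]=1$. Combining these facts with~\eqref{eq:tests},
\begin{equation}\label{eq:oneseq}
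\Prob[\mathcal E_{\mathbf I}]\le q^{\sum_i\nu(|T_i|)}\,\E\bigl[\chi\,b^{|U\cap\cR|}\bigr]=\prod_{i=1}^mq^{\nu(|T_i|)} .
\end{equation}

It remains to sum over $\mathbf I$. By~\eqref{eq:binom} there are $d^{O(\ell)}$ choices of $I_0$. Given $I_0,\dots,I_{i-1}$, whose union has at most $mk$ vertices, there are at most $\sum_{u\le k}\binom{mk}{u}\le(em)^k$ choices of $T_i$. If $|T_i|=u$, there are at most $d^{k-u}e^{O(\ell)}$ choices of $I_i\setminus T_i$. Since $d=b^{\ell^{r-1}}$,
\[
\log_b\bigl(d^{k-u}q^{\nu(u)}\bigr)=F(k)-\max\bigl\{F(u),\ F(j)+(u-j)\ell^{r-1}-Q\bigr\}\le F(k)-M_j .
\]
Here we used the first term of the maximum if $(u-j)\ell^{r-1}\le Q$, and the second term otherwise. Inserting~\eqref{eq:oneseq} in~\eqref{eq:union} and summing over $I_m,\dots,I_0$ in turn gives
\[
P^m\le d^{O(\ell)}\Bigl((em)^ke^{O(\ell)}b^{F(k)-M_j}\Bigr)^m .
\]
Take $m$-th roots and use $d^{1/m}\le e$. \qed

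\section{Exact Threshold: Proof of Theorem~\ref{thm:exact}}

In this section $p$ is constant. Until Section~\ref{sec:rest} we take $r=2$, so that $d=np$ and $\ell=\log_bn+O(1)$. Note that $(1-\gamma)/\gamma=1+c_0$.

Part~\ref{T1} follows from the next proposition. It says that the larger side can be filled from three sources and no others. About $\ell$ vertices can be accepted before the smaller side is settled. About $c\ell$ can be bought with the budget. About $nq^{k_1}$ are compatible by chance.

\begin{proposition}\label{prop:width}
Fix $c\ge0$ and $\lambda,y>0$ with $y>1+c$. Let $k_1=(1+o(1))\ell$, $k_2=(y+o(1))\ell$ and $Q=(1+o(1))c\ell^2$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $nq^{k_1}\ge\lambda\ell$ and $y<1+c+\lambda$, then $\Suc((k_1,k_2),Q)\to1$.
\item If $nq^{k_1}\le\lambda\ell$ and $y>1+c+\lambda$, then $\Suc((k_1,k_2),Q)\to0$.
\end{enumerate}
\end{proposition}

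\begin{proof}[Proof of~\ref{T1}]
The function $\PP$ is nonincreasing in $K$. So we may take $K$ largest with $\lfloor\gamma K\rfloor\le\kappa-\eta$ in the first claim, and smallest with $\lfloor\gamma K\rfloor\ge\kappa+\eta$ in the second. Put $k_1=\lfloor\gamma K\rfloor=\kappa+O(1)$ and $y=1+c_0$. Observe that $nq^\kappa=(c_0-c)\log_bn$.

In the first case, apply (a) with $k_2=K-k_1$ and $\lambda=b^{\eta/2}(c_0-c)$. A set of profile $(k_1,k_2)$ is $\gamma$-balanced and has size $K$. In the second case, apply~\eqref{eq:sandwich} and (b) with $k_2=\lfloor(1-\gamma)K\rfloor$ and $\lambda=q^{\eta/2}(c_0-c)$.
\end{proof}

\subsection{Lower Bound: Proof of Proposition~\ref{prop:width}(a)}

Fix a small $\delta>0$. We first reach, whp, an independent set with $k_1$ vertices in $L$ and $(1+c-2\delta+o(1))\ell$ vertices in $R$, while leaving $n-o(n)$ vertices of $R$ fresh.

If $c=0$, accept $\lfloor(1-2\delta)\ell\rfloor$ vertices of $R$, and then the first $k_1$ compatible vertices of $L$. The number of compatible vertices is binomial with mean at least $d^{2\delta}$, so this succeeds whp.

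If $c>0$, take $\delta<c/2$. Run Stages One and Two of Section~\ref{sec:ach} with $t=\lfloor(1-\delta)\ell\rfloor$ and $t'=\lfloor(1+c-2\delta)\ell\rfloor$. Then $\bj=(t,t)$ and $\bj'=(k_1,t')$, so
\[
h=(c+o(1))\ell,\qquad \Delta=(c-\delta^2+o(1))\ell^2\le Q .
\]
Lemma~\ref{lem:jump} applies. As $p$ is constant, $\ell d^{-\beta/2}\to0$, and profile $\bj'$ is reached whp.

Now expose the fresh vertices of $R$, and accept compatible ones until $R$ has $k_2$ accepted vertices. They are compatible independently with probability $q^{k_1}$, so whp at least $(\lambda-\delta)\ell$ of them are compatible. This suffices once $3\delta<1+c+\lambda-y$. \qed

\subsection{Weights}

Fix $\delta\in(0,\frac1{10})$ and put $j_0=\lceil(1+\delta)\ell\rceil$. Let $\cH$ be a history, let $T$ be a subset of one side, and let $v$ be a vertex of the other side. Define
\[
w_T(v)=\Prob[v\text{ has no neighbor in }T\mid\cH].
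\]
This is $0$ if an edge from $v$ to $T$ has been revealed. Otherwise it is $q^u$, where $u$ is the number of unrevealed pairs between $v$ and $T$. For fixed $T$, these events are conditionally independent as $v$ varies.

The next lemma shows that no querying strategy can make the total of the small weights noticeably larger than $nq^{|T|}$, even if $T$ is chosen afterwards.

\begin{lemma}\label{lem:weights}
For large $n$, the history of any inspection procedure has the following properties with probability at least $1-4/n$.
\begin{enumerate}[label=\textup{(W\arabic*)}]
\item\label{W1} For all $T$ with $|T|\le\ell^2$ and all $\theta>0$,
\[
\sum_{v:\,w_T(v)\le\theta}w_T(v)\le2\ell^4\theta+(1+O(1/\ell))\,nq^{|T|}.
\]
\item\label{W2} For all $T$ with $|T|=j_0$, at most $5\ell/\delta$ vertices $v$ have $w_T(v)>\ell^{-5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_u(T)$ be the sum of $w_T(v_1)\cdots w_T(v_u)$ over all sequences of $u$ distinct vertices. By conditional independence, $\E Z_u(T)\le(nq^{|T|})^u$. By Markov's inequality and a union bound,
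\begin{equation}\label{eq:moments}
Z_u(T)\le n^{2|T|+2}\,(nq^{|T|})^u\qquad\text{for all $T$ and all }1\le u\le n,
\end{equation}
except with probability $2n\sum_{i\ge0}n^in^{-2i-2}\le4/n$. Assume~\eqref{eq:moments}.

Let $x$ be the sum in~\ref{W1}, and put $u=\lceil\ell^4\rceil$. Removing fewer than $u$ terms from this sum leaves at least $x-u\theta$. So $Z_u(T)\ge(x-u\theta)^u$ whenever $x\ge u\theta$. This gives $x\le u\theta+n^{(2|T|+2)/u}\,nq^{|T|}$. Since $\ln n=\Theta(\ell)$, we have $n^{(2|T|+2)/u}=1+O(1/\ell)$, which proves~\ref{W1}.

If~\ref{W2} fails, then $Z_u(T)\ge\ell^{-5u}=e^{-O(\ell\ln\ell)}$ for $u=\lceil5\ell/\delta\rceil$. But $nq^{j_0}=O(n^{-\delta})$, so~\eqref{eq:moments} gives $Z_u(T)\le n^{2j_0+2-5\ell}e^{O(\ell)}=e^{-\Omega(\ell^2)}$. This is a contradiction.
\end{proof}

We call a history \emph{regular} if it satisfies~\ref{W1} and~\ref{W2}.

\subsection{Upper Bound: Proof of Proposition~\ref{prop:width}(b)}

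Choose $\delta\in(0,\frac1{10})$ so small that
\begin{equation}\label{eq:delta}
y>1+\frac{c}{1-2\delta}+\lambda+3\delta .
\end{equation}
Fix a deterministic algorithm capped at $(k_1,k_2)$. Write its output as $A\cup B$, with $A\subseteq L$ and $B\subseteq R$.

\paragraph{Step 1: a short list containing $A$.}
Let $\tau$ be the first round after which $k_1$ vertices of $L$ or $j_0$ vertices of $R$ have been accepted. If there is no such round, the algorithm fails. Let $\cH_0$ be the history through round $\tau$, or the complete history if $\tau$ does not exist.

If $k_1$ vertices of $L$ have been accepted by round $\tau$, let $\Lambda_0$ be that set. Otherwise let $B_0$ be the $j_0$ accepted vertices of $R$, and put
\[
\Lambda_0=\{v\in L:\ w_{B_0}(v)>\ell^{-5}\}.
\]
Suppose that $\cH_0$ is regular. Then $|\Lambda_0|\le5\ell/\delta$ in both cases. In the second case, \ref{W1} shows that some vertex of $L\setminus\Lambda_0$ has no neighbor in $B_0$ with conditional probability at most $2/\ell+O(n^{-\delta})$. So, outside an event of probability $o(1)$, success implies $A\subseteq\Lambda_0$.

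\paragraph{Step 2: updating the list.}
Let $z_1,z_2,\dots$ be the vertices of $R$ accepted after round $\tau$, in order. Consider an observer who sees everything the algorithm sees. Right after each $z_i$ is accepted, the observer also inspects all pairs between $z_i$ and $\Lambda_0$, without telling the algorithm. Let $\cH_i$ be the observer's history at that moment, or the complete history if $z_i$ does not exist. Write $w^i$ for the weights given $\cH_i$. By Lemma~\ref{lem:weights}, whp all of $\cH_0,\dots,\cH_{k_2}$ are regular.

When $z_i$ exists, let $\Lambda_i$ be the set of vertices of $\Lambda_{i-1}$ that are not adjacent to $z_i$. This set is determined by $\cH_i$. If the output is independent and $A\subseteq\Lambda_0$, then $A\subseteq\Lambda_i$ for every $i$.

For $T\subseteq\Lambda_i$, call $v\in R$ an \emph{$(i,T)$-surprise} if $w^i_T(v)\le d^{-\delta}$ and yet $v$ has no neighbor in $T$. Condition on $\cH_i$, and suppose that $\cH_0$ and $\cH_i$ are regular. The number of $(i,T)$-surprises is then a sum of independent indicators. By~\ref{W1}, its mean is at most
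\begin{equation}\label{eq:mean}
d^{-\delta/2}+(1+o(1))\lambda\ell\,q^{|T|-k_1}.
\end{equation}
Put $f=\lceil\ell^{2/3}\rceil$ and $g=\lceil\ell^{1/2}\rceil$. We claim that whp the following hold for every $i$ for which $\Lambda_i$ is defined.
\begin{enumerate}[label=(\roman*)]
\item If $|\Lambda_i|>k_1+f$, there is no $(i,T)$-surprise for any $T\subseteq\Lambda_i$ with $|\Lambda_i\setminus T|\le g$.
\item If $|\Lambda_i|\le k_1+f$, there are at most $(\lambda+\delta)\ell$ $(i,T)$-surprises for each $T\subseteq\Lambda_i$ with $|T|=k_1$.
\end{enumerate}
In (i) there are at most $(5\ell/\delta+1)^g=\exp(O(\ell^{1/2}\ln\ell))$ sets $T$. Each has $|T|-k_1\ge f-g$, so~\eqref{eq:mean} is $\exp(-\Omega(\ell^{2/3}))$. In (ii) there are at most $(k_1+f+1)^f=e^{o(\ell)}$ sets $T$. For each, \eqref{eq:mean} is $(\lambda+o(1))\ell$, and the Chernoff bound gives failure probability $e^{-\Omega(\ell)}$. A union bound over $T$ and over the $O(\ell)$ values of $i$ proves the claim.

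\paragraph{Step 3: counting $B$.}
Suppose that the algorithm succeeds, that $A\subseteq\Lambda_0$ and $|\Lambda_0|\le5\ell/\delta$, and that (i) and (ii) hold. We derive a contradiction, which shows that the success probability is $o(1)$.

Call $z_j$ \emph{cheap} if at least $\delta\ell$ of the pairs between $z_j$ and $A$ are not future queries. Every other $z_j$ contributes more than $k_1-\delta\ell$ to the charge. So the number of $z_j$ that are not cheap is at most
\[
\frac{Q}{k_1-\delta\ell}\le\frac{c\ell}{1-2\delta}.
\]

Let $z_j$ be cheap and let $i<j$. At the time of $\cH_i$, the vertex $z_j$ is unexposed, and the observer's extra inspections have involved only $z_1,\dots,z_i$. So at least $\delta\ell$ pairs between $z_j$ and $A$ are unrevealed in $\cH_i$. Consequently,
\begin{equation}\label{eq:cheap}
w^i_T(z_j)\le q^{\delta\ell}=d^{-\delta}\qquad\text{whenever }A\subseteq T\subseteq L .
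\end{equation}

Suppose first that $|\Lambda_{j-1}|>k_1+f$. By~\eqref{eq:cheap}, $z_j$ is a $(j-1,\Lambda_j)$-surprise, so (i) forces $|\Lambda_{j-1}\setminus\Lambda_j|>g$. This can happen for at most $|\Lambda_0|/g=O(\sqrt\ell)$ values of $j$.

For every other cheap $z_j$ we have $j>i$, where $i$ is the first index with $|\Lambda_i|\le k_1+f$. By~\eqref{eq:cheap}, all of these vertices are $(i,A)$-surprises. By (ii), there are at most $(\lambda+\delta)\ell$ of them.

At most $j_0$ vertices of $B$ were accepted by round $\tau$. Adding up,
\[
|B|\le j_0+\frac{c\ell}{1-2\delta}+O(\sqrt\ell)+(\lambda+\delta)\ell .
\]
By~\eqref{eq:delta} this is less than $k_2$ for large $n$, which contradicts success. \qed

\subsection{The Remaining Cases: Proofs of~\ref{T2} and~\ref{T3}}\label{sec:rest}

For every $r\ge2$ and every nondecreasing $\bk$ with $k_1\ge1$,
\begin{equation}\label{eq:last}
\Suc(\bk,0)\le nq^{k_1\cdots k_{r-1}} .
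\end{equation}
To see this, stop the capped algorithm when it has accepted $|\bk|-1$ vertices. The last vertex must come from the one incomplete part. It forms at least $k_1\cdots k_{r-1}$ tuples with the accepted vertices. It is still unexposed and the charge must be zero, so none of these tuples can have been revealed. A union bound over the at most $n$ such vertices gives~\eqref{eq:last}.

\begin{proof}[Proof of~\ref{T2}]
The upper bound follows from~\eqref{eq:sandwich} and~\eqref{eq:last}. For the lower bound put $u=\lceil K/2\rceil$. Alternate between the sides, each time exposing vertices until a compatible one appears and accepting it, until both sides have $u$ vertices. With an unlimited supply, the expected number of vertices exposed on either side would be at most $\sum_{i=1}^{u}b^i\le b^u/p$. By Markov's inequality, some side needs more than $n$ vertices with probability at most $2b^u/(pn)$. Now apply~\eqref{eq:sandwich}.
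\end{proof}

\begin{proof}[Proof of~\ref{T3}]
By monotonicity we may assume that $K=\aC+O(1)$. Recall that $\prod_{i<r}(\gamma_i\aC)=\ell^{r-1}$, and note that $\ell^{r-2}\ge\ell$.

Let $K\le\aC-2/\gamma_1$ and $\bk=\lceil K\bg\rceil$. Then $k_i\le\gamma_i\aC-1$, so $k_1\cdots k_{r-1}\le\ell^{r-1}-\Omega(\ell)$. Accept $k_i$ arbitrary vertices of $V_i$ for each $i<r$. The number of compatible vertices in $V_r$ is binomial with mean at least $e^{\Omega(\ell)}$, so whp it exceeds $k_r$. Hence $\PP(K,Q)\to1$ by~\eqref{eq:sandwich}.

Let $K\ge\aC+2/\gamma_1$ and $\bk=\lfloor K\bg\rfloor$. Now $k_1\cdots k_{r-1}\ge\ell^{r-1}+\Omega(\ell)$. If $c=0$, then~\eqref{eq:last} gives $\Suc(\bk,0)\le e^{-\Omega(\ell)}$.

If $0<c<c_0$, apply Proposition~\ref{prop:copies} with $j=k-(k_r-k_{r-1})$, so that $k-j=(c_0+o(1))\ell$. By Lemma~\ref{lem:water}, for $j\le u\le k$,
\[
F(u)-F(k)=(k-u)\bigl(k_1\cdots k_{r-1}-\ell^{r-1}\bigr).
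\]
Every $u$ in the definition of $M_j$ has $k-u\ge(c_0-c-o(1))\ell$. Hence $M_j-F(k)=\Omega(\ell^2)$. Since $p$ is constant, $(\ln d)^{O(\ell)}=e^{O(\ell\ln\ell)}$, and so $\Suc(\bk,Q)\to0$. In both cases, \eqref{eq:sandwich} gives $\PP(K,Q)\to0$.
\end{proof}

\end{document}
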